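# A SHORT PROOF THAT THE SPECTRAL BOUND FOR THE MIN-CUT PROBLEM IS A SEMIDEFINITE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-cut problem asks for a partition of the vertices of a nonnegatively weighted graph into three sets of prescribed sizes, the first two nonempty, with the least edge weight between the first two. Povh and Rendl wrote it as a copositive program and proved that the semidefinite relaxation of this program, with a Laplacian cost matrix, has the same value as the spectral relaxation of Helmberg, Mohar, Poljak, and Rendl. We give a short proof of this equality from the polarization identity and the extremal property of two Laplacian eigenvalues. It needs neither a dual program nor the Hoffman–Wielandt inequality. The same computation yields the closed form of the spectral bound and an optimal solution of rank one.

**Key words.** graph partitioning, semidefinite relaxation, copositive programming, Laplacian eigenvalues

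**AMS subject classifications.** 90C22, 90C27, 05C50

## 1. Introduction.

Let $G$ be a graph on $n$ vertices with symmetric weight matrix $A=(a_{ij})\ge 0$, and let $m=(m_1,m_2,m_3)^T$ be a vector of nonnegative integers with sum $n$. The min-cut problem is

$$
(\mathrm{MCP})\qquad \min \sum_{i\in S_1,\ j\in S_2}a_{ij}\quad\text{over all partitions }(S_1,S_2,S_3)\text{ of }V(G)\text{ with }|S_i|=m_i .
$$

REMARK 1. *As in* [10], *we assume throughout that $m_1,m_2\ge1$, since otherwise every cut is empty. We allow $m_3=0$, disconnected graphs, and repeated eigenvalues.*

Lower bounds for the MCP give lower bounds on the bandwidth of a graph and on the size of its vertex separators; see [6, 8, 11]. Helmberg, Mohar, Poljak, and Rendl [8] relaxed the MCP to a problem over matrices with orthogonal columns. They solved this relaxation in closed form by a projection technique and the Hoffman–Wielandt inequality. Povh and Rendl [10] gave a copositive formulation of the MCP and showed that its semidefinite relaxation has exactly the same value [10, Theorem 4]. This equality is our subject.

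The proof in [10] diagonalizes the cost matrix, rewrites four families of constraints in the new basis, and passes to a subproblem with $n-1$ blocks of order two. It then exhibits a dual solution of the subproblem and matches its value with the formula imported from [8]. We know of no other published proof. The present note is organized as follows.

(i) Section 2 recalls the copositive formulation and includes its proof for completeness. Section 3 states the equality of the two relaxations.

(ii) In subsection 4.1 we write the semidefinite objective as $\langle L,Z_-\rangle-\langle L,Z_+\rangle$, where $L$ is the Laplacian and $Z_\pm\succeq0$. One eigenvalue estimate for each term gives the lower bound.

(iii) In subsection 4.2 we choose two eigenvectors that make both estimates tight, and obtain a feasible point of the spectral relaxation. This proves the equality together with the formula of [8]. No result of [8] or [10] is assumed.

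The ideas in (ii) have precedents. For an actual partition, the bound of [8] is one side of a Laplacian expander mixing inequality. Such inequalities are due to Haemers [7, Lemma 6.1], for sets joined by no edge, and to Chung [5]; see the account in [1]. From the usual proof of the mixing lemma we borrow the idea of removing the all-ones direction and estimating the rest by the extreme eigenvalues. Carrying spectral estimates over to semidefinite relaxations is standard in the sum-of-squares literature; a recent instance is [2, section 5.1]. What we add is the observation that a suitably scaled polarization identity solves both relaxations at once.

A related result is due to Pong, Sun, Wang, and Wolkowicz [9, section 4], who express the projected eigenvalue bound as a semidefinite program by a duality theorem of Anstreicher–Wolkowicz type [3]. Their program dualizes an additional matrix inequality and is not the program of [10].

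**1.1. Notation.** We write $e_i$ for the unit vectors, $u_k$ for the all-ones vector in $R^k$, $u=u_n$, and $J=uu^T$. Matrices carry the inner product $\langle X,Y\rangle=\operatorname{trace}(X^TY)$, and $\otimes$ is the Kronecker product. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. The completely positive cone $\mathcal C_k^*$ consists of the finite sums of matrices $yy^T$ with $y\in R^k_+$.

A matrix $X\in R^{n\times3}$ has columns $x_1,x_2,x_3$, and stacking them gives $x=\operatorname{vec}(X)$. A symmetric matrix $Y$ of order $3n$ is split into $n\times n$ blocks $Y^{ij}$, $1\le i,j\le3$. Thus $Y=xx^T$ has the blocks $Y^{ij}=x_ix_j^T$.

## 2. The copositive formulation of the MCP.

Let $\mathcal F$ be the set of partition matrices, that is, the $n\times3$ matrices whose columns are the incidence vectors of a feasible partition. The cut defined by $X\in\mathcal F$ has weight $x_1^TAx_2$, and

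$$
X^TX=\operatorname{Diag}(m),\qquad Xu_3=u,\qquad X^Tu=m. \tag{1}
$$

For any real $X$, the number $(u_3\otimes e_j)^Tx$ is the $j$th row sum and $(e_i\otimes u)^Tx$ is the $i$th column sum. Hence, whenever $X$ satisfies (1), the matrix $Y=xx^T$ satisfies

$$
\operatorname{trace}(Y^{ij})=m_i\delta_{ij},\qquad 1\le i\le j\le3, \tag{2}
$$

$$
(u_3\otimes e_j)^TY(u_3\otimes e_j)=1,\qquad 1\le j\le n, \tag{3}
$$

$$
(e_i\otimes u)^TY(u_3\otimes e_j)=m_i,\qquad 1\le i\le3,\ 1\le j\le n, \tag{4}
$$

$$
\langle J,Y^{ij}\rangle=m_im_j,\qquad 1\le i\le j\le3. \tag{5}
$$

These are the constraints (10)–(13) of [10], in the same order.

The next statement contains [10, Theorem 1 and Corollary 2] and is not used later. Its proof condenses the one given there, with a sum of squares in place of the equality case of the Cauchy inequality. Burer [4] developed this kind of argument for general mixed-binary quadratic programs.

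THEOREM 1. *The matrices $Y\in\mathcal C^*_{3n}$ satisfying* (2)–(5) *form the convex hull of $\{xx^T: X\in\mathcal F\}$. In particular, the minimum of $\langle A,Y^{12}\rangle$ over these matrices is the optimal value of the MCP.*

*Proof.* Every point of the convex hull is completely positive and satisfies (2)–(5). Conversely, let $Y=\sum_kx^k(x^k)^T$ satisfy (2)–(5), where $x^k=\operatorname{vec}(X^k)$ and each $X^k$ is nonnegative and nonzero. Let $r^k_j$ and $c^k_i$ be the row and column sums of $X^k$. By (3)–(5),

$$
\sum_k(c_i^k-m_ir_j^k)^2=m_i^2-2m_i^2+m_i^2=0\qquad\text{for all }i,j.
$$

So all rows of $X^k$ have the same sum $\alpha_k=c^k_1/m_1$, which is positive because $X^k\ne0$, and the column sums are $\alpha_km_i$. By (2) for $i\ne j$ and nonnegativity, no row of $X^k$ has two nonzero entries. Therefore $X^k/\alpha_k\in\mathcal F$. Finally, (3) gives $\sum_k\alpha_k^2=1$, so $Y=\sum_k\alpha_k^2\,(x^k/\alpha_k)(x^k/\alpha_k)^T$ is a convex combination of the required kind. ∎

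## 3. The spectral and the semidefinite relaxation.

Let $L=\operatorname{Diag}(Au)-A$ be the Laplacian of $G$, with eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$, and put

$$
\hat A=\frac{u^TAu}{n}\,I-L .
$$

Since $\hat A-A$ is diagonal, $x_1^T\hat Ax_2=x_1^TAx_2$ on $\mathcal F$. The relaxations of [8] and [10] are, respectively,

$$
(MC_{HW})\qquad OPT_{HW}=\min\{x_1^T\hat Ax_2:\ X\in R^{n\times3}\text{ satisfies (1)}\},
$$

$$
(MC_{SDP})\qquad OPT_{SDP}=\min\{\langle\hat A,Y^{12}\rangle:\ Y\succeq0\text{ satisfies (2)–(5)}\}.
$$

In [10] the objectives are written as $\frac12\langle X,\hat AXB\rangle$ and $\frac12\langle B^T\otimes\hat A,Y\rangle$, with $B=e_1e_2^T+e_2e_1^T$ of order three. They agree with ours because $\hat A$ and $Y$ are symmetric. One comparison is immediate.

LEMMA 2. $OPT_{SDP}\le OPT_{HW}$.

*Proof.* If $X$ satisfies (1), then $xx^T$ is feasible for $MC_{SDP}$ and has the same objective value. ∎

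Following [8], define

$$
\mu_{1,2}=\frac1n\Big(-m_1m_2\pm\sqrt{m_1m_2(n-m_1)(n-m_2)}\Big),\qquad
\beta=-\frac12\mu_2\lambda_2-\frac12\mu_1\lambda_n .
$$

From $n-m_1\ge m_2$ and $n-m_2\ge m_1$ we get $\mu_1\ge0>\mu_2$. We can now state the main result. Its first equality is [10, Theorem 4], and $OPT_{HW}=\beta$ is the formula of [8].

THEOREM 3. *For every symmetric $A\ge0$ of order $n$ and all integers $m_1,m_2\ge1$, $m_3\ge0$ with sum $n$,*

$$
OPT_{HW}=OPT_{SDP}=\beta .
$$

## 4. Proof of Theorem 3.

Both halves of the proof are modeled on the polarization identity

$$
-x_1^TLx_2=z_-^TLz_--z_+^TLz_+,\qquad z_\pm=\tfrac12\,(t\,x_1\pm t^{-1}x_2),
$$

which holds for every $t>0$. We choose $t$ so that, under (1), the components of $tx_1$ and $t^{-1}x_2$ orthogonal to $u$ have equal length. Explicitly, let

$$
d_i=\sqrt{m_i-m_i^2/n}>0\quad(i=1,2),\qquad t=\sqrt{d_2/d_1}.
$$

Then

$$
t^2d_1^2=t^{-2}d_2^2=d_1d_2,\qquad \mu_{1,2}=-\frac{m_1m_2}{n}\pm d_1d_2 . \tag{6}
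$$

### 4.1. The lower bound.

Let $P=I-J/n$ be the orthogonal projector onto $u^\perp$. We have $Lu=0$, and the eigenvalues of $L$ on $u^\perp$ are $\lambda_2,\dots,\lambda_n$. Thus

$$
\lambda_2P\preceq L\preceq\lambda_nP. \tag{7}
$$

LEMMA 4. *Every $Y$ feasible for $MC_{SDP}$ satisfies $\langle\hat A,Y^{12}\rangle\ge\beta$.*

*Proof.* With the $n\times3n$ matrices $T_\pm=\frac12[\,tI,\ \pm t^{-1}I,\ 0\,]$, set

$$
Z_\pm=T_\pm YT_\pm^T=\tfrac14\big(t^2Y^{11}+t^{-2}Y^{22}\pm(Y^{12}+Y^{21})\big)\succeq0. \tag{8}
$$

By (2) and (5), $\langle P,Y^{ii}\rangle=d_i^2$ for $i=1,2$, and $\langle P,Y^{12}\rangle=-m_1m_2/n$. So (6) gives

$$
\langle P,Z_+\rangle=\tfrac12\mu_1,\qquad\langle P,Z_-\rangle=-\tfrac12\mu_2 .
$$

Using first $\operatorname{trace}(Y^{12})=0$, then (8), and then (7) with $Z_\pm\succeq0$, we obtain

$$
\langle\hat A,Y^{12}\rangle=-\langle L,Y^{12}\rangle=\langle L,Z_-\rangle-\langle L,Z_+\rangle\ \ge\ \lambda_2\langle P,Z_-\rangle-\lambda_n\langle P,Z_+\rangle=\beta. \qquad ∎
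$$

### 4.2. Attaining the bound.

LEMMA 5. *There is a matrix $X$ satisfying* (1) *with $x_1^T\hat Ax_2=\beta$.*

*Proof.* Choose mutually orthogonal vectors $z_+,z_-\in u^\perp$ with

$$
Lz_+=\lambda_nz_+,\quad\|z_+\|^2=\tfrac12\mu_1,\qquad Lz_-=\lambda_2z_-,\quad\|z_-\|^2=-\tfrac12\mu_2 .
$$

For $n\ge3$, scale two members of an orthonormal eigenbasis of $L$ on $u^\perp$. For $n=2$ we have $\mu_1=0$, so $z_+=0$ and one eigenvector suffices. Define

$$
x_1=\frac{m_1}{n}u+t^{-1}(z_++z_-),\qquad x_2=\frac{m_2}{n}u+t\,(z_+-z_-),\qquad x_3=u-x_1-x_2. \tag{9}
$$

Clearly $Xu_3=u$ and $X^Tu=m$. By (6), $\|z_+\pm z_-\|^2=\frac12(\mu_1-\mu_2)=d_1d_2$, and hence

$$
\|x_i\|^2=\frac{m_i^2}{n}+d_i^2=m_i\quad(i=1,2),\qquad x_1^Tx_2=\frac{m_1m_2}{n}+\frac{\mu_1+\mu_2}{2}=0 .
$$

It follows that $x_i^Tx_3=m_i-m_i=0$ for $i=1,2$, and then $\|x_3\|^2=u^Tx_3=m_3$. So (1) holds. Finally, $x_1^Tx_2=0$ and $Lu=0$ give

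$$
x_1^T\hat Ax_2=-(z_++z_-)^TL(z_+-z_-)=\lambda_2\|z_-\|^2-\lambda_n\|z_+\|^2=\beta. \qquad ∎
$$

*Proof of Theorem 3.* Lemmas 4, 2, and 5, in this order, give

$$
\beta\le OPT_{SDP}\le OPT_{HW}\le\beta. \qquad ∎
$$

### 4.3. The optimal solutions of $MC_{SDP}$.

In [10, subsection 4.3] an optimal matrix is recovered by a separate complementary slackness argument. Here it can be read off from the proof.

COROLLARY 6. *For $X$ as in* (9), *the rank one matrix $xx^T$ is optimal for $MC_{SDP}$. An arbitrary feasible $Y$ is optimal if and only if the matrices* (8) *satisfy*

$$
(L-\lambda_2P)Z_-=0\qquad\text{and}\qquad(\lambda_nP-L)Z_+=0 .
$$

*Proof.* The matrix $xx^T$ is feasible and has value $\beta$. For any feasible $Y$, the proof of Lemma 4 shows that

$$
\langle\hat A,Y^{12}\rangle-\beta=\langle L-\lambda_2P,\,Z_-\rangle+\langle\lambda_nP-L,\,Z_+\rangle .
$$

Each term on the right is an inner product of two positive semidefinite matrices. It is therefore nonnegative, and it vanishes exactly when the product of the two matrices is zero. ∎

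## 5. Conclusions.

The equality of the spectral and the semidefinite relaxation of the MCP follows from one polarization identity. Applied to a feasible $Y$, it gives the lower bound. Inverted on two Laplacian eigenvectors, it gives a matrix $X$ attaining that bound. This replaces the change of basis, the block-diagonal subproblem, and the dual solution of [10], as well as the appeal to [8].

The proof also shows which constraints determine the bound. Lemma 4 uses only the semidefiniteness of the leading $2n\times2n$ block of $Y$ and the six equations in (2) and (5) with $i,j\le2$. All other equations of $MC_{SDP}$ can be dropped without changing its value.
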